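# The Stretch of Trees with Few Backbone Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-adaptive tree field integrators delete a path from a tree, compute all interactions across it by convolution, and recurse. We ask how well a metric can be approximated by a tree on which this recursion ends after $L$ levels. For the $N$-vertex square grid, the patch graph of a vision Transformer, we determine the answer up to absolute constants for all $1\le L\le\log_2N$. The least average stretch is $\Theta(LN^{1/(3L-1)})$ for spanning trees and $\Theta(LN^{1/(4L-2)})$ for arbitrary dominating trees. We also show that every $n$-point metric has a random $L$-level tree of expected stretch $O(Ln^{1/L})$, and that some metrics require $\Omega(n^{1/L}/L^2)$. These results interpolate between the classical bounds for paths and for unrestricted trees. They also determine, up to a constant factor, the pathwidth that a random tree needs in order to reach a prescribed stretch.

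## 1 Introduction and Related Work

Suppose that we must evaluate
$$y_v=\sum_{u}f(d(u,v))\,x_u$$
at every vertex of a graph. A common approach replaces $d$ by a tree metric, for which fast exact algorithms exist (Choromanski et al., 2024). The STAD-TFI algorithm of Roy et al. (2026) removes a path, called the *backbone*, evaluates the interactions that pass through it, and recurses on the remaining components. Each level costs another pass over the remaining field.

Roy et al. note in their Appendix E.7 that the choice of tree involves a conflict. A Hamiltonian path of the patch grid needs one level but has average stretch $\Omega(\sqrt N)$, while their low-stretch trees branch heavily. Their comb and fishbone have two levels and still have stretch $\Theta(\sqrt N)$. This suggests our question:

> *What is the least stretch of a tree that can be taken apart in $L$ levels of backbones?*

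The two extremes are classical. On the grid, paths give $\Theta(\sqrt N)$ (Mitchison and Durbin, 1986) and unrestricted trees give $\Theta(\log N)$ (Alon et al., 1995). For general metrics, paths give $\Theta(n)$ (Matoušek, 1990) and random trees give $\Theta(\log n)$ (Bartal, 1996; Fakcharoenphol et al., 2004). Hajiaghayi (2026) obtains the logarithmic bound with spanning trees.

The closest work between the extremes is by Lee and Sidiropoulos (2013), since the number of levels is within one of the pathwidth. They embed graphs of pathwidth $k$ into random trees of pathwidth $k$. They also show that trees of pathwidth $k+1$ admit no such embedding with bounded stretch. Borradaile et al. (2020) likewise study inputs of bounded width. Bartal et al. (2022) trade stretch against the number of trees in a cover. We know of no earlier tight bound, for grids or for general metrics, at any fixed $L\ge2$.

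Our results are summarized below.

| Input | Trees with $L$ levels | Optimal stretch | $L=1,2,3$ |
|---|---|---|---|
| Grid | spanning | $\Theta(LN^{1/(3L-1)})$ | $N^{1/2},\,N^{1/5},\,N^{1/8}$ |
| Grid | dominating | $\Theta(LN^{1/(4L-2)})$ | $N^{1/2},\,N^{1/6},\,N^{1/10}$ |
| Worst metric | random dominating | between $\Omega(n^{1/L}/L^2)$ and $O(Ln^{1/L})$ | $n,\,n^{1/2},\,n^{1/3}$ |

The first two rows agree at both extremes but differ polynomially for every fixed $L\ge2$.

## 2 Low-Stretch Trees of Bounded Backbone Depth

A weighted tree $T$ *dominates* a metric $(X,d)$ if $X\subseteq V(T)$ and $d_T\ge d$ on $X$. Extra vertices are allowed. A random dominating tree has *expected stretch* at most $D$ if $\mathbb E\,d_T(x,y)\le D\,d(x,y)$ for all $x,y\in X$.

Let $G=(V,E)$ be the $s\times s$ grid, with $s\ge2$ and $N=s^2$, so that $N\le|E|\le2N$. The *average stretch* of a tree dominating $G$ is $W/|E|$, where
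$$W=\sum_{xy\in E}d_T(x,y).$$
All implied constants are absolute, and $\log$ has base 2. Section 2.1 introduces the decomposition, Sections 2.2 and 2.3 treat the grid, and Section 2.4 treats general metrics. Proofs are in Appendix A.

### 2.1 Backbone Depth and Fork Decomposition

**Definition 1.** The *backbone depth* of a tree is
$$\operatorname{bd}(T)=1+\min_P\max_B\operatorname{bd}(B).$$
Here $P$ ranges over nonempty paths, $B$ ranges over components of $T\setminus V(P)$, and an empty maximum is $0$.

This is the least number of levels that STAD-TFI can use under any selection rule. It does not increase on passing to a subtree, because a path meets a subtree in a path or not at all. We also have the standard inequalities $\operatorname{pw}(T)\le\operatorname{bd}(T)\le\operatorname{pw}(T)+1$. Indeed, removing a path lowers pathwidth by at most one, and a path from the first bag of a path decomposition to the last meets every bag.

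We need a rooted form of the decomposition, which adapts the three-branch argument of Ellis et al. (1994). Root $T$, and let $T_v$ be the subtree of descendants of $v$, including $v$. The *fork* of $S=T_v$ is
$$F(S)=\{u\in S:\operatorname{bd}(T_u)=\operatorname{bd}(S)\}.$$

**Lemma 1 (Forks).** *The set $F(S)$ is a union of at most two downward paths from $v$. Each component of $S\setminus F(S)$ has the form $T_u$ and has smaller backbone depth than $S$.*

We call these components the *children* of $S$. Starting from $T$ at level 1, they define nested *pieces* on at most $\operatorname{bd}(T)$ levels. The forks of the pieces partition $V(T)$.

### 2.2 Grids (Snakes with Wires): Upper Bounds

Let $s_*$ be the least power of two with $s_*\ge s$. Take powers of two $q\ge1$ and $c\ge\max(2,q)$, and numbers $c_1,\dots,c_L\in\{c,2c\}$, such that
$$q^{L-1}c_1\cdots c_L=s_*.\tag{1}$$
Define
$$p_1=1,\qquad \ell_j=c_jp_j,\qquad p_{j+1}=q\ell_j,\qquad w_j=\min(q^2,c_j)\,p_j\ \ (j<L),\qquad w_L=\ell_L=s_*.$$
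These are powers of two. With $w_0=0$ they satisfy
$$c\,w_{j-1}\le q\,p_j\le w_j\le\ell_j.\tag{2}$$

A *box of rank $j$* is a rectangle with at most $\ell_j$ rows and $w_j$ columns. Start with the whole grid as a box of rank $L$, and process each box as follows.

1. **Snake.** Select rows $1,1+p_j,1+2p_j,\dots$, counted from the bottom. Start at the bottom-left corner and traverse these rows in alternating directions. After each, climb along the end column to the next selected row, or to the top of the box. For $j=1$ this path covers the box.

2. **Gaps.** The rest of the box consists of at most $c_j$ rectangles, called *gaps*. Each has fewer than $p_j$ rows and stands on a selected row, its *floor*. Cut each gap into at most $w_j/w_{j-1}$ strips of at most $w_{j-1}$ columns. Cut each strip into $g\le q$ bands of at most $\ell_{j-1}$ rows, numbered upward.

3. **Children, dominating version.** Each band is a box of rank $j-1$. Join its bottom-left corner to the floor vertex below it by one edge, weighted by their grid distance.

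4. **Children, spanning version (for $q^2\le c$).** If the strip has at least $g$ columns, band $i$ without its first $g-i$ columns is a box of rank $j-1$. Its *wire* is column $g-i+1$ of the strip within bands $1,\dots,i-1$. The wire, possibly empty, links the bottom-left corner of the box to the floor. These boxes and wires partition the strip. If the strip has fewer than $g$ columns, each column is a wire with no box, attached to the floor.

A *unit* is a box together with its wire, where either may be absent. The wire followed by the snake is a path, which we take as the unit's backbone. Hence the resulting tree has backbone depth at most $L$.

**Proposition 1 (Cost of the construction).** *Both versions have average stretch $O(Lc)$. On the spanning version, STAD-TFI with these backbones runs in $O(qLN\log N)$ time.*

The exponents can be read off from (1). With a stretch budget of $c$ per level, a snake reduces the length scale by a factor $c$, and the bands reduce it by a further factor $q$. Direct edges allow $q=c$. In a spanning tree, neighboring wires stretch the grid edges between them, which limits $q$ to $\sqrt c$.

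### 2.3 Grids: Matching Lower Bounds

An arbitrary tree may spend its levels at different scales in different regions. We therefore follow a uniformly random grid vertex through the pieces that contain it, and record the factor $t_j$ by which its scale falls at level $j$.

**Lemma 2 (Scale reduction costs stretch).** *Let $T$ dominate $G$, with $\operatorname{bd}(T)\le L$. Put $\alpha_1=1$ and $\alpha_j=2$ for $j\ge2$. There are positive functions $t_1,\dots,t_L$ on $V$ with product $s$, and numbers $z_j\ge1$ with $\sum_jz_j=O(L+W/N)$, such that*
$$\Pr[t_j\ge t]\le130\,(z_j^{\alpha_j}/t)^{1/3}\qquad\text{for all }t>2z_j^{\alpha_j}.\tag{3}$$
*If $T$ is a spanning tree of $G$, the same holds with $\alpha_j=3/2$ for $j\ge2$.*

**Theorem 1 (Optimal stretch on the grid).** *Let $1\le L\le\log N$. Among trees of backbone depth at most $L$, the least average stretch is*

- *$\Theta(LN^{1/(3L-1)})$ for spanning trees of $G$;*
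- *$\Theta(LN^{1/(4L-2)})$ for trees dominating $G$.*

### 2.4 General Metrics: From Paths to Random Trees

In a general metric we choose a few terminals, run a backbone through them, and attach the other clusters to it. Nearby clusters must receive nearby anchors. The next lemma achieves this by combining Matoušek's line embedding with the rounding rule of Călinescu et al. (2004), using the order of the path in place of their random order.

**Lemma 3 (Projection onto a backbone).** *Let $Q\subseteq X$ have $k\ge1$ points. There is a path $P$ with vertex set $Q$, weighted by $d$, such that $d_P\le6k\,d$ on $Q$. Let $\beta$ be uniform on $[1,2]$, and let $\psi(x)$ be the first vertex of $P$ within distance $\beta\,d(x,Q)$ of $x$. Then*
$$\mathbb E\,d_P(\psi(x),\psi(y))\le360k\,d(x,y)\qquad(x,y\in X).$$

We apply this lemma within the random hierarchy of Fakcharoenphol et al. (2004), taken with scale ratio about $n^{1/L}$. Clusters are grouped by size, as in the heavy-path decomposition of Sleator and Tarjan (1983).

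**Theorem 2 (General metrics).** *Let $1\le L\le\log n$.*

1. *Every $n$-point metric $(X,d)$ has a random dominating tree with vertex set $X$, backbone depth at most $L$, and expected stretch $O(Ln^{1/L})$.*
2. *For some $n$-point metric, every random dominating tree of backbone depth at most $L$ has expected stretch $\Omega(n^{1/L}/L^2)$.*

## 3 Applications

### 3.1 Application 1: Tree-Metric Approximation

When the stretch is prescribed and the depth is minimized, our bounds match.

**Corollary 1 (Depth needed for a given stretch).** *Let $K$ exceed a suitable absolute constant. The least $L$ such that every $n$-point metric has a random dominating tree of backbone depth at most $L$ and expected stretch at most $K\log n$ is $\Theta(\lceil\log n/\log K\rceil)$. The same holds for pathwidth.*

### 3.2 Application 2: Masks for Vision Transformers

With two levels, the optimal spanning tree has stretch $\Theta(N^{1/5})$, compared with $\Theta(N^{1/2})$ for the comb and fishbone. Its wires enlarge the convolution tables by the factor $q$. Omitting the wires avoids this cost.

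**Corollary 2 (Small tables).** *For $1\le L\le\log N$, the grid has a spanning tree of average stretch $O(LN^{1/(2L)})$ on which STAD-TFI, with supplied backbones, uses at most $L$ levels and $O(LN\log N)$ time.*

Thus, for each fixed $\varepsilon>0$, stretch $O(N^\varepsilon)$ is possible with a constant number of levels and the same asymptotic running time as on the serpentine path.

## 4 Conclusion

We determined the tradeoff between stretch and backbone depth on the grid at every depth, and for general metrics at every fixed depth. For general metrics and growing $L$, the bounds of Theorem 2 differ by a factor $O(L^3)$, which we have not closed. Our lower bounds concern the number of levels and do not bound arithmetic cost. We ran no experiments and make no claim about accuracy or speed at small resolutions.

## Appendix A: Deferred Proofs

### A.1 Forks and the Grid Construction

**Proof of Lemma 1.** By monotonicity, $F(S)$ is closed under taking ancestors within $S$. This gives the statement about components.

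Suppose that $F(S)$ contains three pairwise incomparable vertices $u_1,u_2,u_3$. An optimal path $P$ for $S$ meets each $T_{u_i}$, since otherwise $\operatorname{bd}(T_{u_i})<\operatorname{bd}(S)$. These subtrees are disjoint, and only one edge leaves each. Hence each contains an endpoint of $P$, which is impossible. ∎

**Proof of Proposition 1.** Put $A_j=\ell_jw_j$. A unit of rank $j\ge2$ has at most $c_j(w_j/w_{j-1})q=A_j/A_{j-1}$ children. Hence there are at most $s_*^2/A_j$ units of rank $j$.

The link from a rank-$j$ unit to its floor has length at most $p_{j+1}=qc_jp_j\le c_jw_j$. Its snake has length at most $c_jw_j+\ell_j\le2c_jw_j$. By (2), the $w_j$ grow geometrically. So every vertex of the unit is within tree distance $O(cw_j)$ of the floor vertex where the unit is anchored.

Charge each grid edge to the unit of lowest rank containing both endpoints. For a unit of rank $j$ there are three cases.

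*An endpoint lies on the backbone.* There are $O(cw_j)$ such edges. Those touching the unit's wire are tree edges. For the others, the projections of the endpoints onto the snake are at most $p_j$ rows apart, and hence at most $2w_j+p_j$ apart along it. By (2), the tree distance is $O(w_j+cw_{j-1})=O(w_j)$. The total is $O(cw_j^2)=O(cA_j)$.

In the other two cases the endpoints lie in different children. Gaps are separated by selected rows, so these children lie in equal or adjacent strips of one gap. Their anchors are therefore at most $2w_{j-1}$ apart.

*An endpoint lies in a child's box.* There are $O(\ell_{j-1})$ such edges per child, each of tree length $O(cw_{j-1})$. The total is $O(cA_{j-1})$ per child.

*Both endpoints lie on children's wires.* This occurs only in the spanning version. There are $O(p_j)$ such edges per child, each of tree length $O(p_j+w_{j-1})=O(p_j)$. Since $w_{j-1}=q^2p_{j-1}$, we have $p_j^2=c_{j-1}A_{j-1}$. The total is again $O(cA_{j-1})$ per child.

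Thus each unit is charged $O(cA_j)$, each rank is charged $O(cs_*^2)$, and $W=O(LcN)$.

For the running time we use Theorem 1 of Roy et al. (2026). Assuming constant-time kernel evaluation, it bounds the cost by
$$O\Big(\sum_S\Big[|S|+M_S\log(2M_S)+\sum_BH_B\log(H_B+1)\Big]\Big).$$
Here $S$ ranges over recursive calls and $B$ over the components left at $S$. The number $H_B\le|B|$ is the depth of $B$ from the backbone, and $M_S$ is the number of backbone vertices times $1+\max_BH_B$. At rank $j$, (2) gives $M_S=O(cw_j\cdot qp_j)=O(qA_j)$. Each rank therefore costs $O(qN\log N)$. ∎

### A.2 Lower Bounds on the Grid

Root $T$ at a vertex $o$ such that $V_v:=V\cap V(T_v)$ has at most $N/2$ elements for every $v\ne o$. Let $\operatorname{len}(v)$ be the length of the edge above $v$. For $A\subseteq V$, let $r(A)$ be the larger of the numbers of rows and columns that $A$ meets. Then $r(A)\ge\sqrt{|A|}$.

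If $|A|\le N/2$, at least $r(A)/2$ grid edges leave $A$. To see this, suppose that $A$ meets $r(A)$ rows. If it contains no full row, each of these rows supplies a leaving edge. Otherwise $A$ meets every column and contains at most $s/2$ of them, so at least $s/2$ columns supply one. Counting the grid edges whose tree paths use each tree edge gives
$$2W\ge\sum_{v\ne o}\operatorname{len}(v)\,r(V_v)\ge\sum_{v\ne o}\operatorname{len}(v)\sqrt{|V_v|}.\tag{4}$$

For $x\in V$, let $T=S_1\supset\dots\supset S_k$ be the pieces containing $x$. Thus $x\in F(S_k)$ and $k\le L$. We set $t_j(x)=1$ for $j>k$.

**Proof of Lemma 2 for spanning trees.** Write
$$r(v)=r(V_v),\qquad Z=\sum_vr(v),\qquad\omega(S)=\sum_{v\in F(S)}r(v).$$
Then $\sum_S\omega(S)=Z$, and (4) gives $N\le Z\le2W+s\le3W$. Define a scale for each piece by
$$\tau(T)=s,\qquad\tau(B)=\min\{r(B),\tau(S)/2\}\quad\text{for each child }B\text{ of }S.$$

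*Step 1: the cost of reaching the pieces.* We claim that
$$\sum_S\tau(S)^2\le129Z.\tag{5}$$
Fix $R\in\{1,2,4,\dots\}$. The pieces with $R\le\tau(S)<2R$ are disjoint, since nested pieces have scales differing by a factor of at least two.

Such a piece has $r(S)\ge R$, so it contains a vertex $u$ at $\ell_\infty$-distance at least $(R-1)/2$ from its root. For each integer $1\le i\le(R+1)/2$, the path from $u$ to that root contains a vertex $v$ with $\|v-u\|_\infty=i-1$, and this vertex has $r(v)\ge i$. Hence the piece contains at least $R/4$ vertices with $r(v)\ge R/4$. It follows that
$$\sum_{\tau(S)\ge1}\tau(S)^2\le\sum_R4R^2\cdot\frac4R\,\big|\{v:r(v)\ge R/4\}\big|=16\sum_v\sum_{R\le4r(v)}R\le128Z.$$
The other pieces contribute at most $N\le Z$, which proves (5).

*Step 2: the cost of a fork that serves many small children.* For $a\ge1$, let $U$ be the union of $F(S)$ and all children $B$ of $S$ with $r(B)\le a$. We claim that
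$$|U|\le72a^2+14\,(a\,\omega(S))^{2/3}.\tag{6}$$
Project each vertex of $U$ to its lowest ancestor in $F(S)$. Children are connected in the grid, so this moves a vertex by at most $a$ in $\ell_\infty$.

Put $\mu=|U|/4$. One of the two paths of the fork receives at least $2\mu$ projections. Let $v$ be its lowest vertex such that at least $\mu$ of these land at or below $v$. Then at least $\mu$ land on the subpath $P'$ from $v$ up to the root of $S$.

Each vertex of $P'$ has at least $\mu$ descendants, so $|P'|\le\omega(S)/\sqrt\mu$. The $a$-neighborhood of a grid path with $m$ vertices has at most $(2a+1)^2+(2a+1)m$ vertices. Therefore
$$\mu\le9a^2+3a\,\omega(S)/\sqrt\mu.$$
So either $\mu\le18a^2$ or $\mu^{3/2}\le6a\,\omega(S)$, which proves (6).

*Step 3: the tails.* Set $t_j=\tau(S_j)/\tau(S_{j+1})$ for $j<k$, and $t_k=\tau(S_k)$. The product is $s$. Put
$$z_j=1+\frac1N\sum_{S\text{ at level }j}\big(\tau(S)^2+\omega(S)\big).$$
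By (5), $\sum_jz_j\le L+390W/N$.

Suppose that $t_j(x)\ge t>2$, and put $S=S_j$ and $a=\tau(S)/t$. If $j=k$, then $x\in F(S)$ and $a\ge1$. If $j<k$, then $\tau(S_{j+1})<\tau(S)/2$, so $1\le r(S_{j+1})=\tau(S_{j+1})\le a$. In both cases $x\in U$. By (6), the number of such $x$ in $S$ is at most
$$72\,\tau(S)^2t^{-2}+14\big(\tau(S)\,\omega(S)/t\big)^{2/3}.\tag{7}$$
Since $(\tau\omega)^{2/3}\le\tau^2+\omega$, summing over level $j$ gives
$$\Pr[t_j\ge t]\le86z_jt^{-2/3}=86\,(z_j^{3/2}/t)^{2/3}.$$
At level 1 there is a single piece, with $\tau^2=N$ and $\omega\le z_1N$. So (7) gives $\Pr[t_1\ge t]\le86(z_1/t)^{2/3}$. Both bounds imply (3) in the stated range. ∎

**Proof of Lemma 2 for dominating trees.** Let $\pi_j$ be the lowest ancestor of $x$ in $F(S_j)$, and let $\pi_0=o$. Write $n_S=|V\cap S|$ and define
$$h_j=1+d_T(x,\pi_{j-1})\quad(1\le j\le k+1),\qquad\gamma_j=\frac{h_j-h_{j+1}}{\sqrt{n_{S_j}}}\quad(1\le j\le k).$$
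Then $h_{k+1}=1$. Put $\gamma_j=0$ for $j>k$, and $z_j=1+\mathbb E\gamma_j$.

Every edge between $\pi_j$ and $\pi_{j-1}$ has its lower endpoint in $S_j$. Hence
$$\sum_j\gamma_j(x)\le\sum_{v\ne o:\ x\in V_v}\frac{\operatorname{len}(v)}{\sqrt{|V_v|}}.$$
Summing over $x$ and using (4) gives $\sum_jz_j\le L+2W/N$.

For a piece $S$ at level $j$ and $0<a\le H$, we claim that
$$\big|\{x\in V\cap S:h_j\le H,\ h_{j+1}\le a\}\big|\le64aH.\tag{8}$$
The set is empty if $a<1$. Otherwise its projections $\pi_j$ lie on two paths of length at most $H$. Cover these by at most $4H/a$ intervals of length $a$. Vertices projecting to one interval have pairwise tree distance, and hence grid distance, at most $3a$. There are at most $(3a+1)^2\le16a^2$ of them, which proves (8).

Set $t_1=s/h_2$ and $t_j=h_j/h_{j+1}$ for $2\le j\le k$. The product is $s$. Let $t>2$ and $y\ge1$.

Suppose that $j\ge2$ and $t_j\ge t$. Then either $\gamma_j>y/2$, or $h_j\le H:=y\sqrt{n_{S_j}}$ and $h_{j+1}\le H/t$. Markov's inequality and (8), with $y=(z_jt)^{1/3}$, give
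$$\Pr[t_j\ge t]\le2z_j/y+64y^2/t=66\,(z_j^2/t)^{1/3}.$$

Suppose that $t_1\ge t$. Then $h_2\le s/t$, and either $\gamma_1>y$ or $h_1\le2ys$. With $y=\sqrt{z_1t}$, we get
$$\Pr[t_1\ge t]\le z_1/y+128y/t=129\,(z_1/t)^{1/2}.$$
These bounds imply (3). ∎

**Proof of Theorem 1.** *Lower bounds.* By (3), the variable $\ln(t_j/z_j^{\alpha_j})$ has an exponential upper tail, so its mean is at most an absolute constant $C$. Summing over $j$ gives
$$\ln s\le CL+\sum_j\alpha_j\ln z_j.$$
Divide by $\alpha=\sum_j\alpha_j\ge L$ and apply the weighted AM–GM inequality:
$$s^{1/\alpha}\le e^C\sum_j\frac{\alpha_j}{\alpha}z_j\le\frac{2e^C}{L}\sum_jz_j.$$
Thus $Ls^{1/\alpha}=O(L+W/N)$. Here $\alpha=(3L-1)/2$ for spanning trees and $\alpha=2L-1$ for dominating trees.

Since $L\le\log N$, it remains to show that $\log N=O(W/N)$. This is the bound of Alon et al. (1995). We include a short proof that covers dominating trees.

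Regard edges as intervals. For any point $p$ of the tree, at most $(2\rho+1)^2$ grid vertices lie within tree distance $\rho$ of $p$. So the $i$-th nearest vertex $x$ of any subset of $V$ satisfies $1+d_T(x,p)\ge\sqrt i/2$. If $p$ lies on the edge above $v$, this gives
$$\sum_{x\in V_v}\frac1{1+d_T(x,p)}\le4\sqrt{|V_v|}.$$
Integrating over $p$ and using (4), we obtain
$$8W\ge\sum_{x\in V}\ln(1+d_T(x,o))\ge\sum_{i=1}^N\ln(\sqrt i/2)\ge\tfrac12N\ln N-2N.$$
Since $W\ge N$, this yields $\ln N\le20W/N$.

*Upper bounds.* Put $\sigma=\log s_*$. We may assume $L\le\sigma$, since the tree for $L=\sigma$ has stretch $O(\log N)$ and serves for larger $L$. For an integer $\kappa\ge0$, take
$$q=2^\kappa,\qquad\log c=\lfloor(\sigma-(L-1)\kappa)/L\rfloor.$$
Then (1) has a solution with $c_j\in\{c,2c\}$.

- For spanning trees, take $\kappa=\lfloor\sigma/(3L-1)\rfloor$. Then $2\kappa\le\log c\le2\sigma/(3L-1)+1$.
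- For dominating trees, take $\kappa=\lfloor\sigma/(2L-1)\rfloor$. Then $\kappa\le\log c\le\sigma/(2L-1)+1$.

In both cases $c\ge2$, using $L\le\sigma$ when $\kappa=0$. Proposition 1 gives the claimed stretch. ∎

### A.3 General Metrics

**Proof of Lemma 3.** The first assertion is Matoušek's theorem, which we prove for completeness. Root a minimum spanning tree of $Q$ and fix a depth-first preorder. An *$i$-component* is a component of the forest of its edges of weight at most $2^i$. Order each $i$-component recursively, listing its $(i-1)$-components by the preorder of their roots. Each list begins with the component's root. Let $P$ follow the resulting order of $Q$.

Consider an $i$-component of total edge weight $w$. The steps between its consecutive $(i-1)$-components cost at most $3w$. Indeed, returning to their roots costs at most $w$, and visiting the roots in preorder costs at most $2w$.

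An edge of weight in $(2^{m-1},2^m]$ is counted at scales $m,\dots,i$, and $(i-m+1)2^m\le2^i$. So each $i$-component occupies a subpath of length at most $3k2^i$. Points at distance at most $2^i$ share an $i$-component, which gives $d_P\le6k\,d$.

Now put $\epsilon=d(x,y)$ and $h=d(x,Q)$. Both $\psi(x)$ and $\psi(y)$ are within distance $2h+3\epsilon$ of $x$. They therefore lie in a subpath, independent of $\beta$, of length at most $12k(2h+3\epsilon)$. This suffices if $h\le\epsilon$.

Otherwise the subpath has length at most $60kh$. For an edge $e$ of $P$, let $Q_e$ be the set of vertices before it. Then $\psi(x)\in Q_e$ exactly when $d(x,Q_e)-\beta\,d(x,Q)\le0$. This expression is 3-Lipschitz in $x$. So $e$ separates $\psi(x)$ from $\psi(y)$ only if $|d(x,Q_e)-\beta h|\le3\epsilon$, which has probability at most $6\epsilon/h$. Summing over the subpath gives $360k\epsilon$. ∎

**Proof of Theorem 2, part 1.** Put $b=\max(4,n^{1/L})\le2n^{1/L}$.

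*The hierarchy.* Choose a uniformly random order of $X$ and an independent uniform $\theta\in[0,1)$. Put $R_i=b^{i+\theta}$ for $i\in\mathbb Z$. The $i$-center of $x$ is the first point within distance $R_i$ of $x$. Two points share an *$i$-cell* if their centers agree at all indices $i'\ge i$. The cells form a laminar family containing $X$ and all singletons. An $i$-cell has diameter at most $2R_i$.

For $x\ne y$, let $\delta(x,y)$ be the largest $R_i$ at which their centers differ. The earlier of those two centers, $z$, satisfies
$$\min\{d(z,x),d(z,y)\}\le R_i<\max\{d(z,x),d(z,y)\}.$$
It also precedes every other point at least as close to $\{x,y\}$. For the $m$-th closest point, this last event has probability at most $1/m$ and is independent of $\theta$. For any interval $I\subseteq[0,\infty)$, we have $\mathbb E\sum_iR_i\mathbf 1[R_i\in I]=|I|/\ln b$. Hence
$$\mathbb E\,\delta(x,y)\le\frac{1+\ln n}{\ln b}\,d(x,y)\le2L\,d(x,y).\tag{9}$$

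*The tree.* Fix the hierarchy and draw one $\beta$ as in Lemma 3. All choices below, except the maps $\psi$, are made independently of $\beta$. We build a tree $T_C$ on a cell $C$, starting from $C=X$. Singletons are trivial. Otherwise let $b^{j-1}<|C|\le b^j$.

Call a cell contained in $C$ *heavy* if it has more than $b^{j-1}$ points. The *children* of $C$ are its maximal subcells that are not heavy, and they partition $C$. If $j=1$, let $Q=C$. If $j\ge2$, let $Q$ contain one point from each minimal heavy cell. In both cases $|Q|\le b$, and every heavy cell meets $Q$. By laminarity, each child contains at most one point of $Q$.

For each child $B$, let $x_B$ be that point if it exists, and any point of $B$ otherwise. The tree $T_C$ consists of:

- the trees $T_B$ of the children;
- the path $P$ of Lemma 3 on $Q$;
- an edge from $x_B$ to $\psi(x_B)$ for each child $B$ that misses $Q$.

All edges are weighted by $d$, so the tree dominates. If $j=1$, it is a path. If $j\ge2$, deleting $P$ leaves subtrees of the $T_B$. By induction $\operatorname{bd}(T_C)\le j$, so $\operatorname{bd}(T_X)\le L$.

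*The stretch.* For a cell $B\ne X$, let $\rho(B)$ be the largest $R_i$ for which $B$ is an $i$-cell. If $B$ is a child of $C$, the $(i+1)$-cell containing $B$ is contained in $C$ and is heavy. Hence
$$d(x_B,\psi(x_B))\le2\,d(x_B,Q)\le4b\,\rho(B).$$
We claim that $\operatorname{diam}T_C\le26b\,\rho(C)$ for $C\ne X$. The path $P$ has length at most $12b\,\rho(C)$, and each attaching edge has length at most $2\rho(C)$. Children satisfy $\rho(B)\le\rho(C)/b$. By induction, the diameter is at most $(12b+4+52)\rho(C)\le26b\,\rho(C)$.

Given $x\ne y$, take the call at which they enter different children $B$ and $B'$. Then $\rho(B),\rho(B')\le\delta:=\delta(x,y)$. Therefore
$$d_{T_X}(x,y)\le60b\,\delta+d_P(\psi(x_B),\psi(x_{B'})),\qquad d(x_B,x_{B'})\le d(x,y)+4\delta.$$
By Lemma 3, the expectation over $\beta$ is $O(b)(d(x,y)+\delta)$. By (9), the full expectation is $O(Lb)\,d(x,y)$. ∎

**Proof of Theorem 2, part 2.** Let $g=\lfloor n^{1/L}\rfloor$, $X=\{1,\dots,g\}^L$ and $\Lambda=8n^3$. For distinct words with longest common prefix of length $m$, put $d(x,y)=\Lambda^{-m}$. It suffices to treat $X$, since any extension to $n$ points inherits the lower bound.

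Suppose that a random dominating tree of backbone depth at most $L$ has expected stretch $D$. We may assume $D\le n$. By Markov's inequality and a union bound, all pairs have stretch at most $n^3$ with probability at least $1/2$. Condition on this event. The expected stretch is now at most $2D$.

For a prefix $u$, fix a word $x_u$ extending it, and let $T[u]$ be the smallest subtree containing all words that extend it. If $|u|=m<L$, let $k_u$ be the number of letters $i$ with $\operatorname{bd}(T[ui])=\operatorname{bd}(T[u])$.

Each of these $k_u$ subtrees meets a fixed optimal path of $T[u]$, and each has diameter at most $\Lambda^{-m}/8$. Choose a meeting point for each. By domination, these points are pairwise at least $\frac34\Lambda^{-m}$ apart.

If $k$ points on a path have gaps at least $1$, their distances from any point of the tree sum to at least $(k^2-1)/4$. This follows by pairing the points from the outside in. Thus
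$$\Lambda^m\sum_{i=1}^gd_T(x_{u1},x_{ui})\ge\frac3{16}(k_u^2-1)-\frac g8.$$
The left side has expectation at most $2Dg$, so $\mathbb E\,k_u^2\le13Dg$.

Finally, take an independent uniformly random word with prefixes $u_0,\dots,u_L$. We have
$$L\ge\operatorname{bd}(T[u_0])\ge\dots\ge\operatorname{bd}(T[u_L])=1,$$
so two consecutive depths are equal. Hence
$$1\le\sum_{m<L}\frac{\mathbb E\,k_{u_m}}{g}\le L\sqrt{13D/g},$$
which gives $D\ge g/(13L^2)$. ∎

### A.4 Corollaries

**Proof of Corollary 1.** For the upper bound, take $L=\lceil2\log n/\log K\rceil$. Theorem 2 gives expected stretch $O(\sqrt K\log n)$, which is at most $K\log n$ for large $K$.

For the lower bound, we may assume $n\ge4$. Take a metric containing the largest square grid with $N\le n$ vertices. Some outcome of the random tree has average stretch at most $K\log n$ on this grid. If $L>\log N$, we are done. Otherwise put $u=(\log N)/L$. Theorem 1 gives $2^{u/4}/u=O(K)$, so $u=O(\log K)$.

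The statement for pathwidth follows because it is at least one and differs from backbone depth by at most one. ∎

**Proof of Corollary 2.** Take $\kappa=0$ in the upper-bound proof of Theorem 1. Then $q=1$ and $c=O(N^{1/(2L)})$, and Proposition 1 gives both bounds. ∎
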